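# How Much Support Does Non-flat ABA Need? Optimal Order-Preserving Bipolar Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Assumption-based argumentation (ABA) is a rule-based formalism whose flat fragment corresponds to Dung's argumentation frameworks. Ulbricht, Potyka, Rapberger and Toni translated non-flat ABA into bipolar frameworks (BAFs), which also have support edges. Their translation preserves inclusion and attacks between complete extensions, and it may use exponentially many supports. In this paper, we determine how many supports are needed under their BAF semantics. For every finite ABA framework, the minimum over all BAFs preserving both relations equals the length of the longest *tower* of missing joins among the complete extensions. For $n$ assumptions, the worst case is exactly $\lceil n/4\rceil$. If only inclusion is preserved, the minimum is $\beta$ or $\beta+1$ for an order invariant $\beta$, and deciding between the two is NP-complete even when all complete extensions are listed. We also characterize when a BAF can capture complete and preferred extensions together while preserving inclusion. In general, no number of supports suffices for this.

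## 1 Introduction

Structured argumentation builds arguments from a knowledge base, and abstract argumentation evaluates the resulting graph. For assumption-based argumentation (ABA) [1], the kind of graph required depends on the rules. *Flat* ABA frameworks (ABAFs), in which assumptions cannot be inferred, translate into Dung's argumentation frameworks (AFs) [2]. For general ABAFs, Ulbricht, Potyka, Rapberger and Toni [3] add a support relation. Their bipolar AFs (BAFs) capture complete, grounded and stable semantics. For admissible and preferred semantics, they also label arguments with premises.

Support is thus the abstract counterpart of non-flatness. The translation in [3] uses it generously: each argument supports every assumption in the closure of its premises. Later work has studied how many *arguments* an instantiation needs [4]. We ask how many *supports* it needs, that is, how far a given non-flat ABAF is from being an AF.

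**Example 1.1.** A contractor can promise work that is fast ($a$), cheap ($b$) or good ($c$). Each such *option* $x$ faces a *doubt* $x'$. The two attack each other, and the doubt cannot itself be adopted:
$$\overline{x}\leftarrow x',\qquad \overline{x'}\leftarrow x,\qquad \overline{x'}\leftarrow x'. \tag{1}$$
The offer must be attractive ($v$), which the three doubts jointly dispute. Promising everything raises the doubt about speed:
$$v\leftarrow{},\qquad \overline v\leftarrow a',b',c',\qquad a'\leftarrow a,b,c.$$
The assumptions are $v$, the options and the doubts. Omitting braces, the complete extensions are $va$, $vb$, $vc$, $vab$, $vac$ and $vbc$.

Two features rule out an AF. There is no least complete extension, and $va,vb,vc$ can be combined in pairs but not all together. We will see that no single support edge produces both features, whatever auxiliary arguments are added.

The reason is that the second failure involves extensions lying above the first. We show that such stacked failures are the only obstruction to saving supports.

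Our main contributions, all for finite frameworks and the BAF semantics of [3], are the following.

- We define the *tower number* of an ABAF. It is exactly the number of supports needed to preserve inclusion and attacks between complete extensions. An optimal BAF can be chosen to capture stable and grounded semantics too.
- We show that the largest tower number on $n$ assumptions is $\lceil n/4\rceil$. If only inclusion is preserved, the worst case is $n/5+O(1)$, and each further support still adds expressive power.
- We characterize the ABAFs whose complete and preferred extensions can be captured together by a BAF preserving inclusion, and determine the number of supports needed.
- Given the list of complete extensions, we compute the tower number in polynomial time. If only inclusion is preserved, deciding whether one support suffices is tractable, whereas for two it is NP-complete.

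## 2 Background

**Assumption-based Argumentation.** An ABAF $D=(\mathcal L,\mathcal R,\mathcal A,\overline{\phantom a})$ consists of a finite set $\mathcal L$ of atoms, a finite set $\mathcal R$ of rules $a_0\leftarrow a_1,\dots,a_m$, a non-empty set $\mathcal A\subseteq\mathcal L$ of assumptions, and a contrary $\overline a\in\mathcal L$ for each $a\in\mathcal A$. For $S\subseteq\mathcal A$, let $\mathit{Th}(S)$ be the set of atoms derivable from $S$. Put $\mathit{cl}(S)=\mathit{Th}(S)\cap\mathcal A$ and $S^+=\{a\mid\overline a\in\mathit{Th}(S)\}$. We call an assumption *supported* if it is the head of a rule.

**Bipolar Argumentation.** A BAF $\mathcal F=(A,\mathrm{Att},\mathrm{Sup})$ is a finite set of arguments with binary attack and support relations. Here $\mathit{cl}(S)$ is the closure of $S$ under outgoing supports, and $S^+$ is the set of arguments attacked by a member of $S$. An argument is *supported* if it has an incoming support. An AF is a BAF without supports.

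**Semantics.** A *framework* $K$ is an ABAF or a BAF, and its *elements* are its assumptions or arguments. The semantics of [3] read the same in both cases. A set $S$ is *closed* if $\mathit{cl}(S)=S$. It *attacks* $T$ if $S^+\cap T\ne\emptyset$, and it is *conflict-free* if it does not attack itself. It *defends* $a$ if it attacks every closed set attacking $\{a\}$. Let $\Gamma(S)$ be the set of elements that $S$ defends. Then $S$ is

- *admissible* if it is closed, conflict-free and $S\subseteq\Gamma(S)$;
- *complete* ($\mathit{co}$) if it is admissible and $S=\Gamma(S)$;
- *preferred* ($\mathit{pr}$) if it is maximal admissible;
- *stable* ($\mathit{stb}$) if it is closed and $S^+$ is its complement.

The *grounded* extension is the intersection of all complete extensions, or $\emptyset$ if there are none. Stable extensions are complete and preferred. We use three immediate facts.

- **(B1)** If $S^+\subseteq T^+$, in particular if $S\subseteq T$, then $\Gamma(S)\subseteq\Gamma(T)$.
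- **(B2)** An admissible set attacks every closed set that attacks it.
- **(B3)** Every element of $\mathit{cl}(S)\setminus S$ is supported.

A non-empty BAF can be read as an ABAF (cf. [8]). Take the arguments as assumptions with fresh contraries, and use $\overline b\leftarrow a$ for an attack $(a,b)$ and $b\leftarrow a$ for a support. Closed sets and their attacks are unchanged, and hence so are all extensions.

## 3 Holes and Towers

We start by isolating the structure that a translation should preserve.

**Definition 3.1.** A *profile* $\Pi=(Q,P,\#)$ consists of a family $Q$ of subsets of a finite set, a subfamily $P\subseteq Q$ of *complete* members, and a *conflict relation* $\#$ on $Q$. This relation is symmetric, irreflexive and hereditary: $p\mathbin\#q$ and $p\subseteq p'$ imply $p'\mathbin\#q$.

We write $(P,\#)$ if $Q=P$. The general case is only needed in Section 5. The profile of a framework $K$ is $\Pi(K)=(\mathit{co}(K),\#)$, where $p\mathbin\#q$ iff $p$ attacks $q$. This is symmetric by (B2).

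**Definition 3.2.** Let $X\subseteq Q$. An *upper bound* of $X$ is a member $r\in Q$ with $\bigcup X\subseteq r$. A *join* of $X$ is a complete upper bound $r$ such that

1. $r$ is contained in every upper bound of $X$, and
2. every member of $Q$ in conflict with $r$ is in conflict with a member of $X$.

The family $X$ is *free* if no two of its members are in conflict. A *hole* is a free family without a join.

A join merges the positions in $X$ in a canonical way and without creating new conflicts. Every family with an upper bound is free. If $X$ has a greatest member and this member is complete, then it is the join of $X$. For $Q=P$, the empty family is a hole iff $P$ has no least member, since a least member has no conflicts.

**Definition 3.3.** A *tower* is a sequence $X_1,\dots,X_k$ of holes in which each $X_{i+1}$ contains a complete upper bound of $X_i$. The *tower number* $\tau(\Pi)$ is the greatest length of a tower, and $0$ if there is no hole. We put $\tau(K)=\tau(\Pi(K))$.

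The unions $\bigcup X_i$ grow strictly along a tower, so $\tau$ is finite.

**Example 3.4.** In Example 1.1, no two complete extensions attack each other. The families $X_1=\emptyset$ and $X_2=\{va,vb,vc\}$ form a tower. Every non-empty family with an upper bound has its union as a join. Hence the tower number is $2$.

Although there may be exponentially many holes, small ones suffice.

**Lemma 3.5.** Let $X_1,\dots,X_k$ be a tower of $(P,\#)$. Then there is a tower $X'_1,\dots,X'_k$ in which each $X'_i$ is empty or a pair, and every upper bound of $X_i$ is an upper bound of $X_i'$.

## 4 Optimal BAFs

**Definition 4.1.** A framework $K$ *weakly represents* an ABAF $D$ if there is a bijection $f:\mathit{co}(D)\to\mathit{co}(K)$ such that $p\subseteq q$ iff $f(p)\subseteq f(q)$. It *represents* $D$ if $f$ can be chosen so that, in addition, $p$ attacks $q$ iff $f(p)$ attacks $f(q)$.

The instantiated BAF of [3] represents $D$. Let $f(p)$ be the set of all arguments whose assumptions lie in $p$. By [3, Section 4], this is a bijection between the complete extensions, and it preserves both relations by construction. Our main result identifies the most economical representation.

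**Theorem 4.2.** For every ABAF $D$ and every $k\ge0$, the following are equivalent.

1. $\tau(D)\le k$.
2. $D$ is represented by a BAF with at most $k$ supports.
3. $D$ is represented by an ABAF with at most $k$ supported assumptions.

In (2), the BAF can be chosen to contain $\mathcal A$ and to have at most $|\mathcal A|+2|\mathit{co}(D)|+3k$ arguments, with $E\mapsto E\cap\mathcal A$ mapping its complete, stable and grounded extensions bijectively to those of $D$.

In particular, an AF represents $D$ iff $\Pi(D)$ has no hole.

### 4.1 From Supports to Towers

To look for a join of $X$, we start from $\bigcup X$ and repeatedly add all defended elements. In an AF this succeeds whenever $X$ is free. In general it can only fail by passing through a set that is not closed, which exposes a supported element.

**Lemma 4.3.** If $X$ is a hole of $\Pi(K)$, then some supported element outside $\bigcup X$ belongs to every upper bound of $X$.

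The elements obtained from the holes of a tower are distinct. This gives the lower bound.

**Proposition 4.4.** Every framework $K$ has at least $\tau(K)$ supported elements.

### 4.2 From Towers to Supports

For the converse, a single support has to take care of many holes. We sort the extensions into levels and use one support per level.

**Construction 1.** Let $\Pi=(Q,P,\#)$ be a profile over $\mathcal A$ and let $k=\tau(\Pi)$. Fix a set $\mathit{St}\subseteq P$ such that each $r\in\mathit{St}$ is in conflict with every $q\not\subseteq r$. Its members will become the stable extensions.

The *level* of $p\in\mathit{St}$ is $\ell(p)=k$. For any other $p\in P$, let $\ell(p)$ be the greatest length of a tower whose last hole has $p$ as an upper bound, or $0$ if there is none. For $X\subseteq Q$, let $\ell(X)$ be the greatest level in $X\cap P$, or $0$ if $X\cap P=\emptyset$.

The BAF $\mathcal F_\Pi$ has as arguments the elements of $\mathcal A$, an argument $x_q$ and a *guard* $g_q$ for each $q\in Q$, and $u_i,v_i,z_i$ for $1\le i\le k$. For $r\in\mathit{St}$ we identify $g_r$ with $x_r$. The attacks are

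- $x_p\leftrightarrow x_q$ if $p\mathbin\#q$;
- $x_q\leftrightarrow g_r$ if $q\not\subseteq r$;
- $g_r\to a$ if $a\in\mathcal A\setminus r$;
- $g_r\to u_i$ if $r\in P$ and $\ell(r)<i$;
- $x_p\to z_i$ if $p\in P$ and $\ell(p)\ge i$;
- $z_i\to v_i$ and $z_i\to z_i$ for all $i$, and $g_r\to g_r$ for $r\notin\mathit{St}$.

The supports are $(u_1,v_1),\dots,(u_k,v_k)$.

Intuitively, an extension selects a free family $X$ through its arguments $x_q$. It defends $u_i$ if $X$ has no complete upper bound of level below $i$, and it defends $v_i$ if $\ell(X)\ge i$. A hole of level $j$ therefore violates support number $j+1$.

**Proposition 4.5.** The BAF $\mathcal F_\Pi$ has admissible sets $E_q$, for $q\in Q$, with the following properties.

1. $E_q\cap\mathcal A=q$. Moreover, $E_p\subseteq E_q$ iff $p\subseteq q$, and $E_p$ attacks $E_q$ iff $p\mathbin\#q$.
2. $\mathit{co}(\mathcal F_\Pi)=\{E_p\mid p\in P\}$ and $\mathit{stb}(\mathcal F_\Pi)=\{E_r\mid r\in\mathit{St}\}$.
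3. If every free family has an upper bound, then $\mathit{pr}(\mathcal F_\Pi)=\{E_q\mid q\text{ maximal in }Q\}$.

**Example 4.6.** In Example 1.1, all six extensions have level $1$. The argument $u_1$ is unattacked, so the first support forces $v_1$ and hence some $x_p$. The argument $v_2$ cannot be defended, while $u_2$ is defended iff the selected extensions have no upper bound. So the second support excludes promising all three options.

Every finite poset is isomorphic to a family of sets. Taking $\#=\emptyset$ thus shows that every finite poset occurs as the inclusion order of the complete extensions of a BAF.

### 4.3 Weak Representations and the Worst Case

Let $\omega(D)$ be the least number of supports in a BAF that weakly represents $D$. A *gap* is a family of complete extensions that has an upper bound but no least one. Gaps are holes for every conflict relation. Let $\beta(D)$ be the greatest length of a tower of gaps, a number that depends on the inclusion order alone.

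**Theorem 4.7.** For every ABAF $D$,
$$\omega(D)=\min_{\#}\ \tau(\mathit{co}(D),\#)\ \in\ \{\beta(D),\beta(D)+1\},$$
where $\#$ ranges over all conflict relations on $\mathit{co}(D)$. This is also the least number of supported assumptions in an ABAF weakly representing $D$.

In Example 1.1 we have $\beta=1$. The family $\{va,vb,vc\}$ is free for every conflict relation, so $\omega=2$, as announced.

**Theorem 4.8.** Let $n\ge1$.

1. The largest value of $\tau(D)$ over ABAFs with $n$ assumptions is $\lceil n/4\rceil$.
2. Every ABAF with $n$ assumptions satisfies $\omega(D)\le(n+7)/5$.
3. For every $m\ge1$, there is an ABAF with $5m$ assumptions and $\beta=\omega=\tau=m$.

By (3), frameworks with $m$ supported elements are strictly more expressive than those with $m-1$, even up to weak representation. There is thus an infinite hierarchy between flat and general ABA.

## 5 BAFs and Preferred Semantics

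The instantiated BAF of [3] does not capture preferred semantics, which motivates the premises introduced there. One may wonder whether a different BAF would do.

For a framework $K$, let $Q(K)=\mathit{co}(K)\cup\mathit{pr}(K)$. Its maximal members are the preferred extensions. Put $\Pi^{\mathit{pr}}(K)=(Q(K),\mathit{co}(K),\bot)$, where $p\mathbin\bot q$ iff $\{p,q\}$ has no upper bound in $Q(K)$. We say that a BAF $\mathcal F$ *jointly represents* $D$ if some inclusion isomorphism $Q(D)\to Q(\mathcal F)$ maps $\mathit{co}(D)$ onto $\mathit{co}(\mathcal F)$.

**Theorem 5.1.** An ABAF $D$ is jointly represented by a BAF iff every subfamily of $Q(D)$ whose members pairwise have upper bounds has an upper bound in $Q(D)$. This includes the empty subfamily. In that case the least number of supports is $\tau(\Pi^{\mathit{pr}}(D))$. It is attained by a BAF whose complete, preferred, stable and grounded extensions correspond bijectively to those of $D$ via $E\mapsto E\cap\mathcal A$.

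**Example 5.2.** In Example 1.1, the family $\{va,vb,vc\}$ violates the condition. No BAF of any size jointly represents this ABAF. If inclusion between complete and preferred extensions is to be preserved, some device beyond BAFs, such as premises, is therefore unavoidable.

## 6 Computational Complexity

Finding complete extensions is already hard [3]. To isolate the cost of minimizing supports, we take as input an ABAF together with the list of its complete extensions.

**Theorem 6.1.** Given $D$ and $\mathit{co}(D)$,

1. $\tau(D)$ and a representing BAF with $\tau(D)$ supports can be computed in polynomial time;
2. deciding $\omega(D)\le k$ is tractable for $k\in\{0,1\}$;
3. deciding $\omega(D)\le2$ is NP-complete, even if $\beta(D)=2$.

The hardness comes from choosing which incompatible extensions should attack each other. A new conflict removes some holes, but it can destroy joins elsewhere. The outcome resembles edge colouring, where a simple invariant leaves two possible values and deciding between them is NP-complete [16]. Table 1 compares the two notions.

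| Preserved on complete extensions | Minimum number of supports | Worst case | At most two supports? |
|---|---|---|---|
| inclusion and attacks | $\tau$ | $\lceil n/4\rceil$ | in P |
| inclusion | $\beta$ or $\beta+1$ | $n/5+O(1)$ | NP-complete |

*Table 1: Representations vs. weak representations, with the complete extensions given as input.*

## 7 Discussion and Related Work

The closest work is [3]. The device of letting a defended argument support one that still needs defense comes from the hardness proofs there. Supports also serve as constraints in [7]. Lehtonen et al. [4] show that instantiations with tractable verification cannot have polynomial size unless the polynomial hierarchy collapses. Our bounds concern a different resource and are unconditional. Construction 1 starts from the extensions, of which there may be exponentially many, so it measures expressiveness and does not yield a faster solver.

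Berthold, Rapberger and Ulbricht [5] avoid premises by using collective attacks and supports. Theorem 5.1 says exactly when binary relations suffice for a joint representation.

Realizability has been studied for AFs by Dunne et al. [9] and for flat ABA in [6]. That AFs have no holes is essentially known: it follows from Dung's fundamental lemma [2] and is close to the com-closedness of [9]. Self-attacking auxiliary arguments that encode defense conditions also appear in [9]. Elaroussi et al. [10] use self-defending sets as the arguments of a new framework. To our knowledge, the number of supports has not previously been characterized.

Several ingredients come from outside argumentation. Hereditary conflict relations are those of event structures [11]. The guards implement the closure underlying the Dedekind–MacNeille completion [12]. Counting non-monotone components along chains recalls Markov's theorem on negations in circuits [13].

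## 8 Conclusion

We determined the number of supports needed to represent a finite non-flat ABAF while preserving inclusion and attacks between complete extensions. It equals the tower number, and also the least number of assumptions that a representing ABAF must use as rule heads. The tower number can therefore be read as a degree of non-flatness. We also settled the variant that preserves inclusion only, and the variant that includes preferred extensions.

Two questions remain open: the exact complexity of computing $\tau(D)$ from the rules alone, and how many arguments can be saved by allowing a few more supports than the minimum.

---

# Supplementary Material

## A Proof Details of Section 3

**Proof of Lemma 3.5.** Let $X=\{q_1,\dots,q_m\}$ be a non-empty hole, where we may choose $q_1$. The family $\{q_1\}$ has a join and $X$ does not. So for some $j$, the family $\{q_1,\dots,q_j\}$ has a join $p$ while $\{q_1,\dots,q_{j+1}\}$ has none.

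Put $X'=\{p,q_{j+1}\}$. This pair is free, by condition 2 for the join $p$. It has the same upper bounds and the same conflicts as $\{q_1,\dots,q_{j+1}\}$, so it is a hole. Every upper bound of $X$ bounds $X'$, and $q_1\subseteq p$.

Apply this to every non-empty $X_i$, choosing $q_1$ to be an upper bound of $X_{i-1}$ if $i>1$. Then $p\in X_i'$ is an upper bound of $X'_{i-1}$. ∎

## B Proof Details of Section 4

### The lower bound

**Lemma B.1.** Let $X$ be a family of admissible sets of $K$, none of which attacks another. Then at least one of the following holds.

- (a) Some supported element outside $\bigcup X$ lies in every complete superset of $\bigcup X$.
- (b) There is a least complete superset $W$ of $\bigcup X$, and every admissible set attacking $W$ attacks a member of $X$.

*Proof.* Put $W_0=\bigcup X$ and $W_{t+1}=\Gamma(W_t)$. By (B1), $W_0\subseteq W_1$, and the sequence increases to a fixed point $W$. Every complete superset of $W_0$ contains each $W_t$, and hence each $\mathit{cl}(W_t)$. If some $W_t$ is not closed, then any element of $\mathit{cl}(W_t)\setminus W_t$ witnesses (a), by (B3). So suppose all $W_t$ are closed.

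(conflict-free) If $W_0$ attacked a member of $X$, that member would attack $W_0$ by (B2), and thus a member of $X$. Hence $W_0$ is conflict-free. Suppose $W_{t+1}$ attacks itself. Since $W_t$ defends every element of $W_{t+1}$, it attacks $W_{t+1}$. Then $W_t$ is a closed attacker of an element it defends, so it attacks itself. By induction, all $W_t$ are conflict-free. Thus $W$ is the least complete superset of $W_0$.

(attackers) Let an admissible set $T$ attack $W_{t+1}$. Since $T$ is closed, $W_t$ attacks $T$. By (B2), $T$ attacks $W_t$. Repeating this, $T$ attacks $W_0$ and hence a member of $X$. ∎

**Proof of Lemma 4.3.** For a hole, (b) is impossible, because $W$ would be a join. ∎

**Proof of Proposition 4.4.** Let $X_1,\dots,X_k$ be a tower, and let $v_i$ be the element given by Lemma 4.3 for $X_i$. For $i<j$ we have $v_i\in\bigcup X_{i+1}\subseteq\bigcup X_j$, whereas $v_j\notin\bigcup X_j$. Hence the $v_i$ are distinct. ∎

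### The upper bound

We use the notation of Construction 1.

**Lemma B.2.** The level function is monotone on $P$. If $X$ is a hole, then $\ell(X)<k$, and $\ell(X)<\ell(r)$ for every complete upper bound $r$ of $X$.

*Proof.* Members of $\mathit{St}$ are maximal in $Q$, since comparable members are never in conflict. Monotonicity now follows from the definition.

A free family containing some $r\in\mathit{St}$ has $r$ as its greatest member, so it is not a hole. Let $X$ be a hole and $j=\ell(X)$. If $j>0$, some member of $X\cap P$ therefore bounds the last hole of a tower of length $j$, and we can append $X$. If $j=0$, take the tower consisting of $X$ alone. In both cases a tower of length $j+1$ ends in $X$, which gives both inequalities. ∎

**Proof of Proposition 4.5.** Only the $u_i$ have outgoing supports, and they attack nothing. Hence every attacker forms a closed singleton, and a set defends an argument iff it attacks each attacker of that argument. In particular, a conflict-free set defends no self-attacker.

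Let $E$ be conflict-free and $X=\{q\mid x_q\in E\}$. Then $X$ is free, and all attacks from $E$ originate in the $x_q$ with $q\in X$. Identifying $g_r$ with $x_r$ for $r\in\mathit{St}$ creates no new attacks among the $x_q$, because for such $r$ we have $q\not\subseteq r$ iff $q\mathbin\#r$. So $E$ attacks $g_r$ iff $r$ is not an upper bound of $X$, and $E$ attacks $x_s$ iff $s$ is in conflict with a member of $X$. It follows that $E$ defends

- **(D1)** $a\in\mathcal A$ iff $a$ lies in every upper bound of $X$;
- **(D2)** $x_q$ iff $q$ is contained in every upper bound of $X$, and every $s$ in conflict with $q$ is in conflict with a member of $X$;
- **(D3)** $u_i$ iff $X$ has no complete upper bound of level below $i$;
- **(D4)** $v_i$ iff $\ell(X)\ge i$.

For $q\in Q$, put ${\downarrow}q=\{s\in Q\mid s\subseteq q\}$ and
$$E_q=q\cup\{x_s\mid s\in{\downarrow}q\}\cup\{u_i,v_i\mid 1\le i\le\ell({\downarrow}q)\}.$$

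(item 1) The claims on projection and inclusion are clear. If $p\mathbin\#q$, then $x_p$ attacks $x_q$. Conversely, suppose $x_s\in E_p$ attacks an element of $E_q$. If this element is some $x_{s'}$, then $s\mathbin\#s'$, and $p\mathbin\#q$ by heredity. Otherwise $x_s$ acts as a guard, so $s\in\mathit{St}$ and $s=p$. As $\ell(p)=k$, this guard attacks no $u_i$. Hence the attacked element lies in $q\setminus p$, and again $p\mathbin\#q$.

(admissible) By item 1, $E_q$ is conflict-free, and it is closed by definition. By (D1), (D2) and (D4), $\Gamma(E_q)$ and $E_q$ agree outside the $u_i$. Every complete upper bound of ${\downarrow}q$ has level at least $\ell({\downarrow}q)$, so (D3) gives $E_q\subseteq\Gamma(E_q)$. If $q\in P$, then $q$ itself is such a bound and has exactly this level. In that case $E_q=\Gamma(E_q)$.

(complete) Let $E$ be complete, with free family $X$ as above, and let $j=\ell(X)$. Suppose $X$ is a hole. By Lemma B.2 we have $j<k$, and (D3) and (D4) give $u_{j+1}\in E$ and $v_{j+1}\notin E$. This contradicts closedness.

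So $X$ has a join $p\in P$. The families $X$ and ${\downarrow}p$ have the same upper bounds and the same conflicts. By (D2), $E$ defends exactly those $x_q$ with $q\subseteq p$, so $X={\downarrow}p$. Thus $E^+=E_p^+$ and $E=\Gamma(E)=\Gamma(E_p)=E_p$.

(stable) If $r\in\mathit{St}$, then $E_r$ contains all $u_i$ and $v_i$, and $x_r=g_r$ attacks every argument outside $E_r$. If $p\in P\setminus\mathit{St}$, then $E_p$ neither contains nor attacks $g_p$.

(preferred) Suppose every free family has an upper bound, and let $E$ be admissible. Its family $X$ has an upper bound $q$ that is maximal in $Q$. Then $E^+\subseteq E_q^+$, so $E\subseteq\Gamma(E_q)$. Hence $E\setminus E_q$ can only contain arguments $u_i$. But $u_i\in E$ implies $v_i\in E$, hence $v_i\in E_q$ and $u_i\in E_q$. So $E\subseteq E_q$. The sets $E_q$ with $q$ maximal are admissible and pairwise incomparable, which proves item 3. ∎

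**Proof of Theorem 4.2.** For (1)⇒(2), apply Proposition 4.5 to $\Pi(D)$ with $\mathit{St}=\mathit{stb}(D)$. This also gives the additional claims. The grounded case follows by intersecting the complete extensions, and both grounded extensions are empty if there are none. For (2)⇒(3), read the BAF as an ABAF, first adding an isolated argument if it is empty. For (3)⇒(1), a representing framework has a profile isomorphic to $\Pi(D)$, so Proposition 4.4 applies. ∎

**Proof of Theorem 4.7.** If $K$ weakly represents $D$, its attacks pull back to a conflict relation $\#$ on $\mathit{co}(D)$. By Proposition 4.4, $K$ has at least $\tau(\mathit{co}(D),\#)$ supported elements. Conversely, Proposition 4.5 with $\mathit{St}=\emptyset$ attains this number for every $\#$. This proves the formula, both for BAFs and for ABAFs.

Gaps are holes for every $\#$, so $\omega\ge\beta$. For $\#=\emptyset$, the holes are the families without a least upper bound. All holes of a tower except possibly the last are then gaps, so $\omega\le\beta+1$. ∎

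### The worst case

**Proof of Theorem 4.8.**

(upper bounds) For a free family $X$ of $\Pi(D)$, put $X^+=\bigcup_{q\in X}q^+$ and $\rho(X)=|\bigcup X|+|X^+|$. The two sets counted are disjoint, so $\rho(X)\le n$. Write $\rho(p)$ for $\rho(\{p\})$. For a hole $X$ we claim:

- (a) $\rho(X)\ge\rho(p)+2$ for every $p\in X$;
- (b) $\rho(r)\ge\rho(X)+2$ for every upper bound $r$ of $X$;
- (c) $\rho(r)\ge\rho(X)+3$ if, in addition, $X$ is a gap.

For (a), some $q\in X$ is not contained in $p$, since otherwise $p$ would be a join. By (B1) and completeness, also $q^+\not\subseteq p^+$.

For (b), Lemma 4.3 gives an element $v\notin\bigcup X$ that lies in all upper bounds. It remains to see that $r^+\ne X^+$. Otherwise, by (B1), every upper bound would contain $\Gamma(r)=r$, and everything attacked by $r$ would be attacked by a member of $X$. So $r$ would be a join.

For (c), there is an upper bound $r'$ with $r\not\subseteq r'$. An element of $r\setminus r'$ differs from $v$ and lies outside $\bigcup X$.

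Now take a tower of length $k\ge2$, and let $r_1\in X_2$ bound $X_1$. If $X_1=\emptyset$, then it is a gap and $\rho(r_1)\ge3$. Otherwise (a) and (b) give $\rho(r_1)\ge4$. Thus $\rho(X_2)\ge5$, and each further hole adds at least $4$. So $n\ge4k-3$, which also holds for $k=1$. This means $k\le\lceil n/4\rceil$.

For a tower of $\beta\ge1$ gaps, (a) and (c) give $n\ge3\beta+2(\beta-1)$. Item 2 follows from $\omega\le\beta+1$.

(defense in the examples) In the ABAFs below, each option comes with a doubt and the rules (1), and all contraries are fresh atoms. There is a fact $v_1\leftarrow$, and all rule bodies consist of assumptions. The body $B$ of any rule for a contrary has closure $B\cup\{v_1\}$.

A closed conflict-free set $S$ contains $v_1$ and does not attack it. So $S$ defends $y$ iff it attacks the body of every rule for $\overline y$. In particular, $S$ neither contains nor defends a doubt, and it defends an option iff it contains it. The same reasoning verifies Example 1.1.

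(item 1) For $m\ge1$, take options $a_0,\dots,a_m$ and further assumptions $v_1,\dots,v_m$ and $w_2,\dots,w_m$. Including the doubts, there are $4m+1$ assumptions. Add the rules
$$v_1\leftarrow{},\qquad\overline{v_1}\leftarrow a_0',a_1',\qquad a_0'\leftarrow a_0,\dots,a_m,$$
and, for $2\le i\le m$,
$$v_i\leftarrow a_0,\dots,a_{i-1},\qquad\overline{v_i}\leftarrow w_i,\qquad\overline{w_i}\leftarrow v_i.$$
The complete extensions are the closed conflict-free sets containing $a_0$ or $a_1$. For $1\le i\le m$, they include
$$p_i=\{a_0,\dots,a_{i-1},v_1,\dots,v_i\}\quad\text{and}\quad q_i=\{a_1,\dots,a_i,v_1\}.$$

The empty family is a hole, since no complete extension lies in $p_1\cap q_1=\{v_1\}$. Each pair $\{p_i,q_i\}$ is free. For $i<m$ its least upper bound is $p_{i+1}$. This set attacks the complete extension $\{a_0,v_1,w_{i+1}\}$, which neither $p_i$ nor $q_i$ attacks. For $i=m$ the pair has no upper bound. Hence $\emptyset,\{p_1,q_1\},\dots,\{p_m,q_m\}$ is a tower of length $m+1$.

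For $m=0$, take one assumption $a$ with rules $a\leftarrow$ and $\overline a\leftarrow a$. There is no complete extension, so $\tau=1$. Adding isolated assumptions does not change the profile up to isomorphism. This covers all $n$.

(item 3) Take options $a_i,b_i$ and further assumptions $v_i$ for $1\le i\le m$, with the rules
$$v_1\leftarrow{},\qquad\overline{v_i}\leftarrow a_i',b_i'\quad(i\le m),\qquad v_{i+1}\leftarrow a_i,b_i\quad(i<m).$$
A closed set without doubts is complete iff, for each $i$, it contains $v_i$ exactly when it contains $a_i$ or $b_i$. Put $L_i=\{v_1,\dots,v_i\}\cup\{a_j,b_j\mid j<i\}$. Let $X_1=\emptyset$ and $X_{i+1}=\{L_i\cup\{a_i\},L_i\cup\{b_i\}\}$.

Every upper bound of $X_i$ contains $L_i$. Both $L_i\cup\{a_i\}$ and $L_i\cup\{b_i\}$ are upper bounds, but $L_i$ is not complete. So $X_1,\dots,X_m$ is a tower of gaps. There are $m$ supported assumptions, and therefore $m\le\beta\le\omega\le\tau\le m$. ∎

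## C Proof Details of Section 5

**Proof of Theorem 5.1.** In a BAF $\mathcal F$, attacks and supports have single sources. Hence a union of admissible sets, none of which attacks another, is admissible and lies in a preferred extension. This includes the empty union. Consequently $\bot$ is the attack relation on $Q(\mathcal F)$, and every free family of $\Pi^{\mathit{pr}}(\mathcal F)$ has an upper bound. If $\mathcal F$ jointly represents $D$, the two profiles are isomorphic, so the condition is necessary.

For the lower bound, let $X$ be a hole of $\Pi^{\mathit{pr}}(\mathcal F)$, and suppose that Lemma B.1(b) holds with the set $W$. A preferred upper bound $r$ of $X$ attacks no member of $X$, so it does not attack $W$. By (B2), $W$ does not attack $r$ either. Thus $r\cup W$ is admissible, and $W\subseteq r$ by maximality. So $W$ is a join, a contradiction. Hence (a) holds for every hole. The proof of Proposition 4.4 now gives at least $\tau(\Pi^{\mathit{pr}}(\mathcal F))$ supports.

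Conversely, if the condition holds, apply Proposition 4.5 to $\Pi^{\mathit{pr}}(D)$ with $\mathit{St}=\mathit{stb}(D)$. ∎

## D Proof Details of Section 6

**Proof of Theorem 6.1(1).** By Lemma 3.5, it suffices to consider holes that are empty or pairs. These can be listed in polynomial time. Draw an edge from $X$ to $Y$ if $Y$ contains an upper bound of $X$. The resulting graph is acyclic, and its longest paths give $\tau$ and all levels. Construction 1 then takes polynomial time. The same holds for any explicitly given profile $(P,\#)$. ∎

**Proof of Theorem 6.1(2).** Let $P=\mathit{co}(D)$. If $(P,\#)$ has no hole, then $\#$ consists of all pairs without an upper bound. So for $k=0$ there is only one conflict relation to test.

By Lemma 3.5, $\tau(P,\#)\le1$ iff some upward closed $T\subseteq P$ contains every upper bound, but no member, of each hole of size at most two. We express this with variables $T_p$ for $p\in T$ and $C_{pq}=C_{qp}$ for $p\mathbin\#q$.

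Take the clauses $\neg C_{pp}$, and for $p\subseteq p'$ the clauses $C_{pq}\to C_{p'q}$ and $T_p\to T_{p'}$. If $P$ has no least member, add $T_p$ for all $p$. For each ordered pair $p,q$, add the following.

- If it has no upper bound: $T_p\to C_{pq}$.
- If it is a gap: $\neg T_p$, and $T_r$ for each upper bound $r$.
- If it has a least upper bound $r$: $C_{rs}\to C_{ps}\lor C_{qs}\lor T_r$ for all $s$, and $T_p\to C_{ps}\lor C_{qs}$ for all $s$ such that $\{r,s\}$ has no upper bound.

Only the last case needs comment. Suppose the clauses hold and $\{p,q\}$ is a hole. Then some $s$ is in conflict with $r$ but with neither $p$ nor $q$. The clauses give $r\in T$ and $p,q\notin T$, as required.

Conversely, let $\#$ and $T$ be as described. The first clause of that case clearly holds. For the second, let $p\in T$. Then $r\in T$, so $\{r,s\}$ is not a hole, and $r\mathbin\#s$. As $\{p,q\}$ is not a hole either, $s$ is in conflict with $p$ or $q$.

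Every clause has at most one negative literal. Satisfiability of such dual Horn formulas is tractable [15]. ∎

**Proof of Theorem 6.1(3).**

(membership) Guess $\#$, compute its tower number, and apply Theorem 4.7.

(hardness) We reduce from the following NP-complete problem [14]. Given a family $\mathcal C$ of three-element subsets of a set $V$, is there a partition $V=V_1\cup V_2$ such that every $C\in\mathcal C$ meets both parts?

We build a family $P$ of sets of letters. Construction 1, applied to $(P,\emptyset)$, then yields in polynomial time an ABAF and the list of its complete extensions, ordered like $P$. By Theorem 4.7, it suffices to show that $P$ has $\beta=2$, and that a partition exists iff $\tau(P,\#)\le2$ for some $\#$.

To *fork* a member $Z$, take fresh letters $f,g,h$ and add the members $\{f\}$, $Z'=Z\cup\{f,g\}$ and $Z\cup\{f,h\}$. This makes $\{Z,\{f\}\}$ a gap with upper bound $Z'$.

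**Construction 2.** Use letters $s_j,e_j,o_j$ for $j\in\{1,2\}$ and $a_x,b_x,c_x,y_{1x},y_{2x}$ for $x\in V$. Put
$$Y_{jC}=\{y_{jx}\mid x\in C\},\qquad K_{jC}=Y_{jC}\cup\{e_j\},$$
$$R_{1x}=\{a_x,b_x,y_{1x}\},\qquad R_{2x}=R_{1x}\cup\{c_x,y_{2x}\}.$$
The members of $P$ are, for all $j$, $x$ and $C$:

1. $\emptyset$ and the singletons of these letters;
2. all subsets of $K_{jC}$ except $Y_{jC}$;
3. $R_{1x}$ and $R_{2x}$;
4. $\{s_1,a_x\}$, $\{s_1,b_x\}$, $\{s_2\}\cup R_{1x}$ and $\{s_2,c_x\}$;
5. the members obtained by forking $K_{jC}$, $K'_{jC}$, $R_{2x}$, $\{o_j\}$ and $\{o_j\}'$;
6. $T_j\cup\{s_j\}$ and $T_j\cup\{e_j\}$, where $T_j=\{o_j\}''$.

Below we identify letters with their singletons.

(from conflicts to a partition) Suppose $\tau(P,\#)\le2$. First, $s_j\mathbin\#e_j$. Otherwise $\{T_j,s_j,e_j\}$ would be free, by item 6, and would have no upper bound. Together with the two forks below $T_j$, it would give a tower of length $3$. By heredity, $s_j\mathbin\#K_{jC}$.

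The family of the three singletons in $Y_{jC}$ is not a hole, since otherwise the two forks above $K_{jC}$ would give a tower of length $3$. Its join can only be $K_{jC}$. Hence $s_j\mathbin\#y_{jx}$ for some $x\in C$. So both sets $U_j=\{x\mid s_j\mathbin\#y_{jx}\}$ meet every $C$.

Suppose $x\in U_1\cap U_2$. Then $s_1\mathbin\#R_{1x}$ and $s_2\mathbin\#R_{2x}$. The pair $\{a_x,b_x\}$ has least upper bound $R_{1x}$, and by item 4 neither member is in conflict with $s_1$. So it is a hole. In the same way, $s_2$ shows that $\{R_{1x},c_x\}$, with least upper bound $R_{2x}$, is a hole. With the fork of $R_{2x}$ we obtain a tower of length $3$. Hence $U_1\cap U_2=\emptyset$, and $U_1$, $V\setminus U_1$ is a partition as required.

(least upper bounds) Fix any partition $V=V_1\cup V_2$. Define a monotone function $\lambda:P\to\{0,1,2\}$ as follows. It is $2$ on maximal members and on $T_1,T_2$. It is $1$ on all $K'_{jC}$, $\{o_j\}'$ and $R_{2x}$, and on $R_{1x}$ for $x\in V_1$. It is $0$ elsewhere.

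Call a pair $\{Z,W\}$ *rising* if $\mu=\max(\lambda(Z),\lambda(W))$ is at most $1$ and every upper bound $U$ has $\lambda(U)>\mu$. A tower of rising pairs has length at most $2$.

Let $Z,W$ be incomparable members that have an upper bound and do not form a rising pair. Then they have an upper bound $U$ with $\lambda(U)=\mu$. Up to exchanging $Z$ and $W$, there are four cases, and in each a least upper bound $J$ exists.

- (i) $\mu=2$. The member of value $2$ is not maximal, so $Z=T_j$ and $W\in\{s_j,e_j\}$. The only upper bound is $J=Z\cup W$.
- (ii) $\mu=1$. Then $U$ has value $1$ and properly contains a member of value $1$. So $U=R_{2x}$ with $x\in V_1$, $Z=R_{1x}$ and $W\in\{c_x,y_{2x}\}$. Here $J=R_{2x}$.
- (iii) $\mu=0$ and $U=R_{1x}$ with $x\in V_2$. Then $Z,W$ are two of its singletons, and $J=R_{1x}$.
- (iv) $\mu=0$ and $U\subseteq K_{jC}$. Then $J=Z\cup W$, unless this union is $Y_{jC}$, in which case $J=K_{jC}$.

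Thus every gap that is a pair is rising. The empty family is not a hole, as $\emptyset\in P$. Lemma 3.5 with $\#=\emptyset$ gives $\beta\le2$, and the forks give $\beta=2$.

(from a partition to conflicts) Now suppose every $C$ meets both parts. Put $B_j=\{e_j\}\cup\{y_{jx}\mid x\in V_j\}$. No member contains both $s_j$ and a letter of $B_j$. Declare two members to be in conflict if

- they have no upper bound and one of them has $\lambda$-value $2$, or
- for some $j$, one contains $s_j$ and the other meets $B_j$.

This is a conflict relation. By Lemma 3.5, it suffices to show that every free pair $\{Z,W\}$ that is not rising has a join. A free pair without an upper bound has $\mu\le1$ and is rising, and comparable pairs have joins. So we are in one of the cases (i)–(iv). Let $S\mathbin\#J$. We show that $S$ is in conflict with $Z$ or $W$.

In case (i), if $\{S,T_j\}$ has no upper bound, then $S\mathbin\#T_j$. Otherwise, since $S\not\subseteq J$, the member $S$ contains the letter of $\{s_j,e_j\}$ other than $W$. Hence $S\mathbin\#W$.

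In cases (ii)–(iv), $\lambda(J)\le1$ and $J$ contains neither $s_1$ nor $s_2$. There are three possibilities for $S$.

- $S$ is maximal. As $J\not\subseteq S$ and $J$ is the least upper bound, $S$ fails to contain $Z$ or $W$. It is in conflict with that member.
- $S=T_i$. One of $Z,W$ contains a letter indexed by an element of $V$. That member has no upper bound in common with $T_i$, so the two are in conflict.
- $S$ contains $s_i$ and $J$ meets $B_i$. It suffices to show that $Z\cup W$ meets $B_i$. In (ii), $J\setminus Z=\{c_x,y_{2x}\}$ avoids $B_1\cup B_2$, since $x\in V_1$. In (iii), $J$ itself avoids $B_1\cup B_2$, since $x\in V_2$, so this possibility does not arise. In (iv), either $J=Z\cup W$, or $Z\cup W=Y_{jC}$ and $i=j$. In the latter case $Y_{jC}$ meets $B_j$ because $C$ meets $V_j$.

Hence $J$ is a join, and $\tau(P,\#)\le2$. ∎
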